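# A SHORT PROOF OF A CORRECTED STRONG CONVERGENCE THEOREM FOR HIERARCHICAL FIXED POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bnouhachem, Ansari and Yao stated that a two-step viscosity algorithm in a real Hilbert space converges strongly to the solution of a variational inequality over the common fixed points of finitely many nonexpansive mappings. As printed, the statement can fail when the relaxation parameters tend to 0 or 1. We prove it under the assumption that the limiting composition of the relaxed mappings has no fixed points other than the common ones. This is automatic when the parameters stay away from 0 and 1, and no weaker assumption on the mappings and the limiting parameters suffices. The proof uses one inequality, whose remainder is bounded independently of the iterates. It needs no preliminary boundedness or asymptotic regularity of the iterates, no implicit scheme and no case distinction.

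**Key Words and Phrases:** Hierarchical fixed point problem, viscosity approximation, nonexpansive mapping, penalty function.

**2020 Mathematics Subject Classification:** 47H09, 47J20, 47J25.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and write $F(T)$ for the set of fixed points of a mapping $T$. We are given a contraction $f:C\to C$ and nonexpansive mappings $T_1,\dots,T_N:C\to C$ with $\Omega=\bigcap_{i=1}^N F(T_i)\ne\emptyset$. The associated hierarchical fixed point problem asks for $z\in\Omega$ with

$$\langle f(z)-z,\,p-z\rangle\le 0,\qquad\forall p\in\Omega. \tag{1.1}$$

Methods for such problems go back to Halpern [7], Moudafi [9] and Xu [14].

Bnouhachem, Ansari and Yao [5] proposed Algorithm 3.1 below, which is built on the composition $S_n$ of the relaxed mappings $(1-\delta_n^i)I+\delta_n^iT_i$. Their Theorem 3.1 asserts that its iterates $x_n$ converge strongly to $z$. The argument passes through the convergence of an implicit scheme, the boundedness of $\{x_n\}$, and the limits $x_{n+1}-x_n\to0$ and $x_n-S_nx_n\to0$.

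That assertion needs a correction: Example 4.1 satisfies all its hypotheses and violates its conclusion. The hypotheses force $S_n$ to converge pointwise to a mapping $S$, and the missing condition is

$$F(S)=\Omega. \tag{1.2}$$

It holds whenever the limits of the $\delta_n^i$ lie in $(0,1)$. It also holds in both numerical examples of [5], where these limits equal 1. For given mappings and given limits, (1.2) is necessary and sufficient for the assertion to hold for all admissible choices of the remaining data (Theorem 3.1 and Proposition 4.1).

Shorter arguments than that of [5] are known for iterations of this kind. Maingé [8] introduced a lemma that selects indices at which $\|x_n-z\|$ does not decrease, and Saejung and Yotkaew [11] recast it as a convergence criterion. General theorems for sequences of mappings are due to Aoyama and Kohsaka [1] and to Aoyama and Toyoda [2]; see [3] for a recent related argument in finite dimensions. This approach combines a bound on the iterates, a descent estimate and a device for nonmonotone real sequences.

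Closest to our proof is the idea of leaving a negative residual, divided by the step size, inside the remainder of Xu's recursion [13]. This idea is not ours. We recall it from work on split feasibility problems, such as [12, 15]. In its usual form one bounds the iterates, proves that the upper limit of the remainder is finite, and studies the iterates along a subsequence attaining that limit.

In this paper we arrange for the remainder to be a function of the single point $x_{n+1}$ and to contain a negative multiple of $\|x_{n+1}-z\|^2$. It can then be replaced by its supremum over all of $C$, which tends to zero under (1.2) by the standard argument for penalty methods. Thus one inequality is all that has to be proved about the iterates.

## 2. Preliminaries

**Definition 2.1.** A mapping $T:C\to C$ is *nonexpansive* if it has Lipschitz constant 1, and a *contraction* if it has a Lipschitz constant $\tau\in(0,1)$.

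We use the following textbook facts [4]. A bounded sequence in $C$ has a subsequence converging weakly to a point of $C$. The set $\Omega$ is closed and convex, the metric projection $P_\Omega$ is nonexpansive, and $z$ solves (1.1) exactly when $z=P_\Omega f(z)$. By Banach's principle, (1.1) therefore has a unique solution.

The next three lemmas are standard, and we include their proofs. The first (cf. [6]) serves only to verify (1.2).

**Lemma 2.1.** *Let $\delta^1,\dots,\delta^N\in(0,1]$, with at most one equal to 1. Put $U_i=(1-\delta^i)I+\delta^iT_i$. Then $F(U_N\cdots U_1)=\Omega$.*

*Proof.* Every $q\in\Omega$ is fixed by $U_N\cdots U_1$. For such a $q$ and any $x\in C$, expanding the square and using $\|T_ix-q\|\le\|x-q\|$ gives

$$\|U_ix-q\|^2\le\|x-q\|^2-\delta^i(1-\delta^i)\|x-T_ix\|^2. \tag{2.1}$$

Suppose that $p_i=U_ip_{i-1}$ for $1\le i\le N$ and $p_N=p_0$. Summing (2.1) with $x=p_{i-1}$ shows that $p_i=p_{i-1}$ whenever $\delta^i<1$. The increments $p_i-p_{i-1}$ add up to zero, so the remaining one, if any, also vanishes. Hence $\delta^i(T_ip_0-p_0)=0$ for all $i$. □

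The second is the demiclosedness principle, proved by Opial's argument [10].

**Lemma 2.2.** *Let $R_n:C\to C$ be nonexpansive mappings converging pointwise to $R$. If $u_n\in C$, $u_n\rightharpoonup p\in C$ and $u_n-R_nu_n\to0$, then $Rp=p$.*

*Proof.* We have

$$\|u_n-Rp\|\le\|u_n-R_nu_n\|+\|u_n-p\|+\|R_np-Rp\|=\|u_n-p\|+o(1).$$

Since $\{u_n\}$ is bounded, squaring gives $\|p-Rp\|^2+2\langle u_n-p,p-Rp\rangle\le o(1)$. The inner product tends to 0. □

The third is the recursion lemma of [13].

**Lemma 2.3.** *Let $a_n\ge0$ satisfy $a_{n+1}\le(1-\theta_n)a_n+\theta_nb_n$, where $\theta_n\in(0,1)$, $\sum\theta_n=\infty$ and $\limsup b_n\le0$. Then $a_n\to0$.*

*Proof.* Given $\varepsilon>0$, choose $m$ with $b_n\le\varepsilon$ for $n\ge m$. For these $n$ we have $a_{n+1}-\varepsilon\le(1-\theta_n)(a_n-\varepsilon)$. Since $\prod_{n\ge m}(1-\theta_n)=0$, it follows that $\limsup a_n\le\varepsilon$. □

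## 3. Main Results

We recall the method of [5]. Given $\delta_n^i\in(0,1)$, put

$$T_i^n=(1-\delta_n^i)I+\delta_n^iT_i,\qquad S_n=T_N^nT_{N-1}^n\cdots T_1^n.$$

**Algorithm 3.1.** Take $x_0\in C$ and $\alpha_n,\beta_n,\gamma_n\in(0,1)$ with $\alpha_n+\beta_n+\gamma_n=1$. For $n\ge0$, set

$$\begin{cases}y_n=\alpha_nx_n+(1-\alpha_n)S_nx_n,\\ x_{n+1}=\alpha_nf(y_n)+\beta_ny_n+\gamma_nS_ny_n.\end{cases} \tag{3.1}$$

The conditions imposed in [5] are:

(a) $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\sum|\alpha_n-\alpha_{n-1}|<\infty$;

(b) $\beta_n\in[\sigma,1)$ and $\beta_n\to\beta<1$;

(c) $\sum|\gamma_n-\gamma_{n-1}|<\infty$ and $\sum_n|\delta_n^i-\delta_{n-1}^i|<\infty$ for each $i$.

Here $\sigma>0$, as is implicit in [5], whose proof uses $0<\beta<1$. We need only three consequences of (a)–(c):

$$\sum\alpha_n=\infty,\qquad\lambda_n:=\frac{\beta_n\gamma_n}{\alpha_n}\to\infty,\qquad\delta_n^i\to\delta^i\in[0,1]\quad(1\le i\le N). \tag{3.2}$$

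Let $S=U_N\cdots U_1$, where $U_i=(1-\delta^i)I+\delta^iT_i$. Each $S_n$ is nonexpansive and fixes every point of $\Omega$. Also $S_n\to S$ pointwise, because $(\delta,x)\mapsto(1-\delta)x+\delta T_ix$ is continuous.

Let $z$ be the solution of (1.1). The algorithm involves only convex combinations, so we may translate the origin and **assume that $z=0$**. Put $v=f(0)$ and $\kappa=1-\tau$, where $\tau\in(0,1)$ is a Lipschitz constant of $f$. Then

$$\|S_nu\|\le\|u\|\quad(u\in C),\qquad\langle v,p\rangle\le0\quad(p\in\Omega). \tag{3.3}$$

Define

$$g_n(u)=2\langle v,u\rangle-\kappa\|u\|^2-\lambda_n\|u-S_nu\|^2,\qquad m_n=\sup_{u\in C}g_n(u).$$

Note that $0=g_n(0)\le m_n\le\|v\|^2/\kappa$.

**Lemma 3.1.** *If (3.2) holds and $F(S)=\Omega$, then $m_n\to0$.*

*Proof.* Otherwise there are $\varepsilon>0$ and, for $n$ in a subsequence, points $u_n\in C$ with

$$\varepsilon+\kappa\|u_n\|^2+\lambda_n\|u_n-S_nu_n\|^2\le2\langle v,u_n\rangle.$$

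This gives $\|u_n\|\le2\|v\|/\kappa$. The right side is thus bounded, and $\lambda_n\to\infty$ forces $u_n-S_nu_n\to0$. Along a further subsequence $u_n\rightharpoonup p\in C$, and then $2\langle v,p\rangle\ge\varepsilon$. But $p\in F(S)=\Omega$ by Lemma 2.2, which contradicts (3.3). □

**Lemma 3.2.** *The iterates (3.1) satisfy*

$$\|x_{n+1}\|^2\le(1-\kappa\alpha_n)\|x_n\|^2+\alpha_ng_n(x_{n+1}). \tag{3.4}$$

*Proof.* Write $x=x_{n+1}$, $y=y_n$ and $Q=\|x\|^2+\|y\|^2$. Since $\|f(y)-v\|\le\tau\|y\|$ and $\|S_ny\|\le\|y\|$,

$$\begin{aligned}2\langle f(y),x\rangle&\le\tau Q+2\langle v,x\rangle,\\ 2\langle y,x\rangle&=Q-\|x-y\|^2,\\ 2\langle S_ny,x\rangle&\le Q-\|x-S_ny\|^2.\end{aligned} \tag{3.5}$$

Add these with the weights $\alpha_n,\beta_n,\gamma_n$. By (3.1), the result is

$$2\|x\|^2\le(1-\kappa\alpha_n)Q+2\alpha_n\langle v,x\rangle-\beta_n\|x-y\|^2-\gamma_n\|x-S_ny\|^2.$$

Nonexpansiveness of $S_n$, the Cauchy–Schwarz inequality and $\beta_n+\gamma_n\le1$ give

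$$\beta_n\gamma_n\|x-S_nx\|^2\le\beta_n\gamma_n\big(\|x-y\|+\|x-S_ny\|\big)^2\le\beta_n\|x-y\|^2+\gamma_n\|x-S_ny\|^2.$$

Hence $\|x\|^2\le(1-\kappa\alpha_n)\|y\|^2+\alpha_ng_n(x)$. Finally, $\|y\|\le\|x_n\|$ by (3.1) and (3.3). □

**Theorem 3.1.** *Assume (a)–(c), or merely (3.2), and suppose that $F(S)=\Omega$. Then the sequence $\{x_n\}$ of Algorithm 3.1 converges strongly to the unique solution $z$ of (1.1). The condition $F(S)=\Omega$ is automatic if all the limits $\delta^i$ are positive and at most one equals 1.*

*Proof.* By Lemma 3.2,

$$\|x_{n+1}\|^2\le(1-\kappa\alpha_n)\|x_n\|^2+\alpha_nm_n,$$

and $m_n\to0$ by Lemma 3.1. Lemma 2.3, with $\theta_n=\kappa\alpha_n$ and $b_n=m_n/\kappa$, gives $x_n\to0=z$. The last assertion is Lemma 2.1. □

## 4. Examples

This section examines the condition $F(S)=\Omega$ and is not needed for the proof above. We first show that the condition cannot be omitted, even for the parameters used in the experiments of [5].

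**Example 4.1.** Let $H=C=\mathbb R$, $N=2$, $T_1=T_2=-I$, $f\equiv1$ and $x_0=0$. Then $\Omega=\{0\}$, so $z=0$. The parameters

$$\alpha_n=\frac1{2(n+1)},\quad\beta_n=\frac14,\quad\gamma_n=\frac{3n+1}{4(n+1)},\quad\delta_n^i=\frac{n+i}{n+i+1}$$

satisfy (a)–(c). We have $S_n=s_nI$, where

$$s_n=\Big(1-\frac2{n+2}\Big)\Big(1-\frac2{n+3}\Big)\in[0,1],\qquad1-s_n\le8\alpha_n.$$

All iterates are nonnegative and $y_n\ge s_nx_n$. Therefore

$$x_{n+1}\ge\alpha_n+(1-\alpha_n)s_n^2x_n\ge x_n+\alpha_n(1-17x_n).$$

If $x_n\to0$, then $x_{n+1}-x_n\ge\alpha_n/2$ for all large $n$, which is impossible because $\sum\alpha_n=\infty$. So [5, Theorem 3.1] is false as printed. Here $S=I$.

**Remark 4.1.** The implicit curve $x_t$ in [5] is defined through $S_n$ and so depends on $n$, but it is held fixed there when $n\to\infty$. This is how the additional fixed points of $S$ are missed.

**Example 4.2.** In both numerical examples of [5], every $\delta^i$ equals 1, so $S=T_N\cdots T_1$. The last factor is $x\mapsto x/3$ in the first example and $x\mapsto(5-2x)/3$ in the second. Thus $S$ is a contraction, and $\emptyset\ne\Omega\subset F(S)$ gives $F(S)=\Omega$. Theorem 3.1 covers both examples.

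Next we show that no weaker condition on the mappings and the limits $\delta^i$ will do.

**Proposition 4.1.** *Let $T_1,\dots,T_N$ and $\delta^1,\dots,\delta^N\in[0,1]$ be such that $F(S)\ne\Omega$. There are a constant mapping $f$, a point $x_0\in C$ and sequences $\delta_n^i\in(0,1)$ of bounded variation with limits $\delta^i$ such that $\inf_n\operatorname{dist}(x_n,\Omega)>0$ for every choice of $\alpha_n,\beta_n,\gamma_n$ in Algorithm 3.1.*

*Proof.* Take $p\in F(S)\setminus\Omega$, and put $d=\operatorname{dist}(p,\Omega)>0$, $f\equiv p$ and $x_0=p$. By continuity in the parameters, we can choose $\delta_n^i\in(0,1)$ with

$$|\delta_n^i-\delta^i|\le2^{-n},\qquad e_n:=\|S_np-p\|\le2^{-n-3}d.$$

Then (3.1) gives $\|x_{n+1}-p\|\le\|y_n-p\|+e_n\le\|x_n-p\|+2e_n$. Hence $\|x_n-p\|\le d/2$ for all $n$. □

For instance, the proposition applies to $C=\mathbb R$, $N=1$, $T_1=-I$ and $\delta^1=0$. So failure also occurs at the endpoint 0.

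When $F(S)\ne\Omega$, particular parameter sequences may still give convergence. The same method shows that they do if they approach the endpoints slowly enough.

**Proposition 4.2.** *If $\sum\alpha_n=\infty$ and $\gamma_n\delta_n^i(1-\delta_n^i)/\alpha_n\to\infty$ for each $i$, then the sequence $\{x_n\}$ of Algorithm 3.1 converges strongly to $z$.*

*Proof.* Again let $z=0$. Put $w_n^0=y_n$ and $w_n^i=T_i^nw_n^{i-1}$. By (2.1), the last line of (3.5) improves to $2\langle S_ny,x\rangle\le Q-D_n$, where

$$D_n=\|x_{n+1}-w_n^N\|^2+\sum_{i=1}^N\delta_n^i(1-\delta_n^i)\|w_n^{i-1}-T_iw_n^{i-1}\|^2.$$

The same weighted sum now gives (3.4) with $g_n(x_{n+1})$ replaced by

$$c_n=2\langle v,x_{n+1}\rangle-\kappa\|x_{n+1}\|^2-\gamma_nD_n/\alpha_n.$$

Suppose that $c_n\ge\varepsilon>0$ along a subsequence. As in Lemma 3.1, both $x_{n+1}$ and $\gamma_nD_n/\alpha_n$ are bounded along it, and we may assume that $x_{n+1}\rightharpoonup p$ with $\langle v,p\rangle>0$. The hypothesis forces each norm in $D_n$ to tend to 0. Hence $w_n^i-w_n^{i-1}\to0$, and $w_n^i\rightharpoonup p$ for $0\le i\le N$. Lemma 2.2, applied to each $T_i$, gives $p\in\Omega$, contrary to (3.3). So $\limsup c_n\le0$, and Lemma 2.3 applies. □
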